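\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\newcommand{\tq}{\mathrm q}
\newcommand{\qc}{\mathrm{qc}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Win}{Win}

\title{Quantum violation of a proper facet Bell inequality\\ is automatic when one party has two settings,\\ and undecidable with three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramanathan [Phys.\ Rev.\ Research \textbf{3}, 033100 (2021)] proved that every
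proper (non-positivity) facet of a two-party local polytope is violated at the
almost-quantum level of the Navascu\'es--Pironio--Ac\'in (NPA) hierarchy. Gill
had asked whether quantum theory itself violates them all. We find a sharp
transition in the number of settings of one party, the other party's settings
and all outcome sets being arbitrary finite sets. With two settings, every
entangled pure state violates every proper facet. With three, facets encode all
nonlocal games. From a game and a gap $\gamma>0$ we construct a proper facet
inequality $L\ge1$, where $L$ is a sum of probabilities. In the tensor-product
and commuting-operator models separately, the infimum of $L$ is $0$ if the game
has value $1$, and exactly $1$ if the game has value at most $1-\gamma$.
Together with $\mathrm{MIP}^*=\mathrm{RE}$, this shows that quantum violation of
a three-setting facet is undecidable. It also gives a single facet that every
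tensor-product strategy obeys, although commuting operators, and hence all NPA
levels, reach $L=0$. For each fixed level, a theorem of Slofstra gives a facet
with $L=0$ at that level and no commuting-operator violation. The proof of the
main theorem is self-contained and uses no computation.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The question}

Pakhunov~\cite{Pak} and Chaturvedi~\cite{Cha} showed that every finite level of
the NPA hierarchy~\cite{NPA} overshoots the quantum value of the doubly-tilted
CHSH functional near the critical tilt. Pakhunov traces the overshoot to a
\emph{classical face}: from a set of local behaviours, the relaxation can move in
a direction that no smooth family of quantum models follows. That face has low
dimension, and the effect appears only after the functional is perturbed.

The classical faces that matter most are the facets of the local polytope, since
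they are the irredundant Bell inequalities. Call a facet \emph{proper} if it is
not the zero set of a single probability. At every proper two-party facet the
almost-quantum relaxation has an outward direction~\cite{Ram}. Gill's
problem~\cite{Gill} asks whether quantum theory has one too. In view
of~\cite{Pak} we ask more: when is the violation that the hierarchy sees at a
facet real, and can any level tell?

The answer changes between two and three settings for one party. Write $\tq$ for
the finite-dimensional tensor-product model, $\qc$ for the commuting-operator
model, and $\val_t(G)$ for the value of a nonlocal game $G$ in the model $t$.
All scenarios have two parties and finitely many settings and outcomes.

\begin{theorem}[Main]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(A)] If Alice has two settings, every proper facet inequality is violated
by every entangled pure state, with suitable projective measurements.
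\item[(B)] There is an algorithm that takes a two-player nonlocal game $G$ and a
rational $\gamma\in(0,1]$, and outputs a scenario in which Alice has three
settings together with a proper facet inequality $L\ge1$. Here $L$ is a sum of
probabilities. For each $t\in\{\tq,\qc\}$,
\[
\val_t(G)=1\ \Longrightarrow\ \inf\nolimits_t L=0,\qquad
\val_t(G)\le1-\gamma\ \Longrightarrow\ \inf\nolimits_t L=1 .
\]
If $G$ has value $1$ at NPA level $\ell\ge2$, then level $\ell$ attains $L=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Consider proper facet inequalities in which Alice has three settings, with no
bound on Bob's settings or on the outcomes.
\begin{enumerate}
\item[(i)] It is undecidable, and indeed RE-complete, whether such an inequality
has a tensor-product violation. No computable function of the inequality bounds
the dimension needed for a violation when one exists.
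\item[(ii)] One such inequality $L\ge1$ holds for all tensor-product strategies,
while commuting-operator strategies, and hence all NPA levels $\ell\ge2$, reach
the algebraic minimum $L=0$.
\item[(iii)] For each $\ell\ge2$, one such inequality holds for all
commuting-operator strategies, while level $\ell$ reaches $L=0$.
\end{enumerate}
\end{corollary}

\subsection{The two external inputs}\label{sec:inputs}

Theorem~\ref{thm:main} is proved from first principles. Besides Tarski's decision
procedure for the reals, Corollary~\ref{cor:main} uses two results.
\begin{enumerate}
\item[(E1)] Ji, Natarajan, Vidick, Wright and Yuen~\cite{MIP}: there is a
computable map from Turing machines to games such that $\val_\tq=1$ if the
machine halts and $\val_\tq\le\frac12$ otherwise. There is also a game with
$\val_\tq\le\frac12$ and $\val_\qc=1$.
\item[(E2)] Slofstra~\cite{Slo}: it is undecidable whether a game has
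$\val_\qc=1$.
\end{enumerate}

\subsection{The proof chain}

\begin{enumerate}
\item \textbf{The tie law} (Section~\ref{sec:two}). With two settings, a proper
facet always contains two strategies in which Bob is indifferent between the same
two answers for different reasons. Superposing them gives a first-order
violation.
\item \textbf{The inequality} (Section~\ref{sec:ineq}). We reduce $G$ to a game
with three questions for Alice, and enlarge the answer sets. The functional $L$
counts the answers of Bob that Alice's answers reject. Every classical strategy
incurs either many rejections or a conflict of two of Alice's answers against
the third.
\item \textbf{The facet property} (Section~\ref{sec:facet}). Alice's answers
themselves specify where this conflict occurs. Every term of $L$ is therefore
the only nonzero term in some classical strategy, and these strategies span a
hyperplane.
\item \textbf{The exact quantum bound} (Section~\ref{sec:quantum}). If $G$ is far
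from perfect, a strategy with small $L$ rounds to a classical one. The rounding
error bounds the violation. When there is a violation, the error can be
contracted by a fixed factor, so its infimum is zero.
\item \textbf{Assembly and mechanism} (Sections~\ref{sec:assembly}
and~\ref{sec:mechanism}). We combine the steps, and compare the quantum and NPA
tangent cones at the facet.
\end{enumerate}

\subsection{Relation to prior work}

With three or more parties, proper facets without quantum violation were found by
Almeida et al.~\cite{GYNI}. With two parties, Escol\`a-Farr\`as, Calsamiglia and
Winter~\cite{ECW} proved that all nontrivial facet correlation inequalities with
binary outcomes are violated. Pironio~\cite{Pir} showed that CHSH and its
liftings are the only proper facets when one party has two binary settings. The
recent preprint~\cite{Gen} obtains a two-qubit violation of every proper facet
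when that party has one binary setting and one arbitrary setting. Part (A)
removes the restriction on outcomes, and part (B) shows that the restriction on
settings cannot be relaxed.

Two ingredients are borrowed. Lemma~\ref{lem:three} combines the Mermin--Peres
square~\cite{MP} with the introspection idea of Natarajan and Wright~\cite{NW}.
Lemma~\ref{lem:round} is rounding by sequential measurement, as in the analysis
of oracularized games~\cite{KKMTV,IKM}. Such rounding bounds a quantum value only
approximately. The work here lies in making the bound exact while also making the
inequality a facet.

\section{Setup}\label{sec:setup}

\subsection{Facets, models, levels}

A behaviour is a table $p(u,c\,|\,x,y)$. The local polytope is the convex hull of
the deterministic behaviours. A deterministic strategy is \emph{tight} for a valid
inequality $S\ge0$ if it has $S=0$. Suppose that some but not all deterministic
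strategies are tight. Then $S\ge0$ defines a facet exactly when every affine
function vanishing on the tight strategies is a multiple of $S$ on the polytope.

A $\qc$ strategy consists of a unit vector $\psi$ and projective measurements
(PVMs) for the two parties, lying in two commuting von Neumann algebras. A $\tq$
strategy is one on a finite-dimensional tensor product. Infinite-dimensional
tensor-product behaviours are limits of these, and obey the same inequalities.
A \emph{level-$\ell$ solution} is a normalized linear functional on polynomials
of degree at most $2\ell$ in the projectors, modulo their defining relations,
that is nonnegative on $f^*f$ whenever $\deg f\le\ell$. For $\ell\ge2$ it defines
a no-signalling behaviour.

The \emph{loss} of a strategy in a game is the unweighted sum, over question
pairs, of the probability of losing. Pairs that are never asked count as won.
Let $\delta_t(G)$ be the infimum of the loss in the model $t$. Then
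$\val_t(G)=1$ gives $\delta_t(G)=0$, and $\val_t(G)\le1-\gamma$ gives
$\delta_t(G)\ge\gamma$. We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes an
absolute constant, which may change from line to line.

\subsection{Measurements on a common state}\label{sec:dilate}

Any POVM $(Z_s)$ in one party's algebra can be made projective by giving that
party a finite-dimensional ancilla in a state $|0\ra$ orthogonal to all $|s\ra$.
Indeed, $V=\sum_sZ_s^{1/2}\otimes|s\ra\la0|$ extends to the unitary
$V+V^*+1-V^*V-VV^*$, after which the ancilla is read. Conversely, a POVM on the
enlarged system compresses to one in the original algebra. Neither operation
changes the model or any joint probability of the two parties. We use both
freely.

If $F$ is a PVM of Alice and $\tilde F$ is a PVM of Bob with the same outcomes,
then
\begin{equation}\label{eq:dist}
\sum_s\|(F_s-\tilde F_s)\psi\|^2=2\Pr[F\ne\tilde F].
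\end{equation}

\begin{lemma}[mirror rule]\label{lem:mirror}
For such pairs $(F^k,\tilde F^k)$, $k\in[n]$,
\[
\Bigl(\sum_{s_1,\dots,s_n}\bigl\|F^n_{s_n}\cdots F^1_{s_1}\psi-
\tilde F^1_{s_1}\cdots\tilde F^n_{s_n}\psi\bigr\|^2\Bigr)^{1/2}
\le\sum_k\sqrt{2\Pr[F^k\ne\tilde F^k]} .
\]
\end{lemma}

\begin{proof}
Replace the factor of Alice next to $\psi$ by its partner, commute the partner
past her remaining factors, and repeat. Applying a PVM and summing over its
outcomes preserves squared norms, so the error of each step is given
by~\eqref{eq:dist}.
\end{proof}

\section{Two settings: the tie law}\label{sec:two}

Let Alice have two settings, and let $S\ge0$ define a proper facet. If she answers
$a$ and $b$ to her two settings and Bob answers $g=(g_y)$, we can write
\[
S(a,b,g)=\sum_y\bigl(f_{1,y}(a,g_y)+f_{2,y}(b,g_y)\bigr).
\]
Every event $(u,c\,|\,x,y)$ occurs in some tight strategy. Otherwise the facet
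would lie in the face $p(u,c\,|\,x,y)=0$, and so would equal it. For a setting $y$
and two of its outcomes $c\ne c'$, put
\[
\Delta_x(u)=f_{x,y}(u,c)-f_{x,y}(u,c')\qquad(x=1,2).
\]

\begin{lemma}[tie law]\label{lem:tie}
For some $y,c,c'$ there are tight strategies $(a_k,b_k,g^k)$, $k=1,2$, which stay
tight when $g^k_y$ is set to either $c$ or $c'$, and which satisfy
$\Delta_1(a_1)>\Delta_1(a_2)$ and $\Delta_2(b_1)<\Delta_2(b_2)$.
\end{lemma}

\begin{proof}
Fix any $y,c,c'$. In a tight strategy Bob cannot lower $S$ by changing one answer.
Hence $\Delta_1(a)+\Delta_2(b)$ is at most $0$ if $g_y=c$, and at least $0$ if
$g_y=c'$.

Take a tight strategy $(a_1,b_1,g^1)$ in which $a_1$ maximizes $\Delta_1$ and
$g^1_y=c$. Take another in which $b$ minimizes $\Delta_2$ and $g_y=c'$. Together
they give
\[
0\le\max\Delta_1+\min\Delta_2\le\Delta_1(a_1)+\Delta_2(b_1)\le0 .
\]
So $\Delta_1(a_1)=-\Delta_2(b_1)=\max\Delta_1$, and the first strategy stays tight
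with $c'$ in place of $c$. Exchanging $c$ and $c'$ gives a second such strategy,
with $\Delta_1(a_2)=-\Delta_2(b_2)=\min\Delta_1$. It also gives
$\min\Delta_1+\max\Delta_2=0$.

It remains to find $y,c,c'$ with $\Delta_1$ nonconstant. If there were none, these
identities would give $\Delta_1(a)+\Delta_2(b)=0$ in all cases. Then $S$ would not
depend on $g$, so $S=\alpha(a)+\beta(b)$. Every $a$ and every $b$ occurs in a tight
strategy, and therefore minimizes $\alpha$ or $\beta$. This forces $S\equiv0$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
Write $\psi=\sum_k\lambda_k|kk\ra$ with $\lambda_1,\lambda_2>0$. Let $X,Z$ be the
Pauli operators on the span of $|1\ra,|2\ra$. On its orthogonal complement, both
parties play the first strategy of Lemma~\ref{lem:tie}. On the span they measure
as follows, with the answer for eigenvalue $+1$ listed first.
\begin{itemize}
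\item Alice, setting $1$: $Z$, answering $a_1$ or $a_2$.
\item Alice, setting $2$: $\cos\theta\,Z+\sin\theta\,X$, answering $b_1$ or $b_2$.
\item Bob, setting $y$: $X$, answering $c$ or $c'$.
\item Bob, setting $y'\ne y$: $Z$, answering $g^1_{y'}$ or $g^2_{y'}$.
\end{itemize}
At $\theta=0$ the behaviour is a mixture of tight strategies, so $S=0$. Since
$\la X\otimes1\ra=\la X\otimes Z\ra=0$ and $\la X\otimes X\ra=2\lambda_1\lambda_2$,
\[
\frac{dS}{d\theta}\Big|_{\theta=0}
=\frac{\lambda_1\lambda_2}{2}\bigl(\Delta_2(b_1)-\Delta_2(b_2)\bigr)<0 .
\]
Thus $S<0$ for small $\theta>0$.
\end{proof}

\section{The inequality}\label{sec:ineq}

\subsection{Three questions suffice}

By adding dummy questions, identify Alice's questions in $G$ with $\F_2^n$, where
$n\ge2$ is even. Let $m$ be the number of Bob's questions.

\begin{lemma}\label{lem:three}
From $G$ one can compute a game $H$, with three questions for Alice and no perfect
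classical strategy, such that for $t\in\{\tq,\qc\}$
\[
\frac{\min\{1,\delta_t(G)\}}{C\,4^nm}\le\delta_t(H)\le\delta_t(G).
\]
If $G$ has a level-$\ell$ solution with loss $0$, so does $H$.
\end{lemma}

\begin{proof}
Let $\kappa(w)=w_1w_2+\dots+w_{n-1}w_n$ on $\F_2^n$, and let $J$ swap the
coordinates within each pair. Then $\kappa(w+w')=\kappa(w)+\kappa(w')+w'\cdot Jw$.

In $H$, Alice answers question $x\in[3]$ with $z_x\in\F_2^n$. For $x=1$ she adds an
answer $a$ of $G$. Bob has two kinds of question.
\begin{itemize}
\item On $w\in\F_2^n$ he gives bits $\beta_1,\beta_2,\beta_3$ with sum $\kappa(w)$.
They win if $\beta_x=w\cdot z_x$.
\item On a question $q$ of $G$ he gives an answer $b$ of $G$ and a vector
$\hat z\in\F_2^n$. For $x=1$ they win if $(a,b)$ wins $G$ on $(z_1,q)$. For $x=2$
they win if $\hat z=z_2$. For $x=3$ they always win.
\end{itemize}
There is no perfect classical strategy, because $\kappa$ is not linear.

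\emph{Upper bound.} On $n$ qubits let $U_1(w)=Z^w$, $U_2(w)=X^{Jw}$ and
$U_3(w)=(-1)^{\kappa(w)}Z^wX^{Jw}$. Each $U_x$ is a representation of $\F_2^n$ by
real symmetric matrices, so
\begin{equation}\label{eq:rep}
U_x(w)=\sum_z(-1)^{w\cdot z}P^x_z
\end{equation}
for a PVM $P^x$. For fixed $w$ the three matrices commute, and their product is
$(-1)^{\kappa(w)}$. Add $n$ EPR pairs to a strategy for $G$. Alice measures $P^x$,
and for $x=1$ plays $G$ on the question $z_1$. On $w$, Bob measures the three
$U_x(w)$. On $q$, he measures $P^2$ and plays $G$. The loss is $2^{-n}$ times the
loss in $G$. The new projectors are affine in the old ones, with matrix
coefficients, so the same construction applies to level-$\ell$ solutions.

\emph{Lower bound.} Take a strategy for $H$ with loss $\eps^2$. Let $P^x$ be
Alice's PVM for $z_x$, and define $U_x$ by~\eqref{eq:rep}. Write $\approx$ for
equality up to $C\eps$ in norm. Bob's question $w$ gives commuting involutions
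$\tilde U_x(w)$ with product $(-1)^{\kappa(w)}$ and
$U_x(w)\psi\approx\tilde U_x(w)\psi$. Hence
$U_1(w)U_2(w)\psi\approx(-1)^{\kappa(w)}U_3(w)\psi$.

A relation $A\psi\approx A'\psi$ between unitaries of Alice may be multiplied on
the left by any unitary. It also implies $AU_x(w)\psi\approx A'U_x(w)\psi$, by
passing to $\tilde U_x(w)$ and back. Therefore
\begin{align*}
U_1(w)U_2(w)U_1(w')U_2(w')\psi
&\approx(-1)^{\kappa(w)+\kappa(w')}U_3(w+w')\psi\\
&\approx(-1)^{w'\cdot Jw}U_1(w)U_1(w')U_2(w)U_2(w')\psi .
\end{align*}
Cancel the outer factors and average over $w'$. With $\phi=P^1_0\psi$ and $w=Jz$,
this gives $U_2(Jz)\phi\approx P^1_zU_2(Jz)\psi$. Let $\hat U_{z,q}$ be Bob's
observable $(-1)^{Jz\cdot\hat z}$ on the question $q$. Then
\begin{equation}\label{eq:shift}
U_2(Jz)\phi\approx\hat U_{z,q}P^1_z\psi .
\end{equation}
Choosing $z$ to maximize $\|P^1_z\psi\|$ gives $\|\phi\|\ge2^{-n/2}-C\eps$. If
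$C\eps>2^{-n/2}/2$, the claimed bound holds already. So assume
$\|\phi\|^2\ge2^{-n}/4$.

Play $G$ on the state $\phi/\|\phi\|$. On $z$, Alice applies $U_2(Jz)$, performs
her first measurement and reports $a$. On $q$, Bob reports $b$. Let $\Pi$ project
onto the pairs $(a,b)$ that lose on $(z,q)$. It commutes with $\hat U_{z,q}$, and
$\|\Pi P^1_z\psi\|\le\eps$. By~\eqref{eq:shift}, $\|\Pi U_2(Jz)\phi\|\le C\eps$.
Summing over $z$ and $q$ gives $\delta_t(G)\|\phi\|^2\le C\,2^nm\,\eps^2$.
\end{proof}

\subsection{Strings, boxes, views}

Until Section~\ref{sec:assembly}, fix an integer $M\ge14$ and a game $H$ with three
questions for Alice and no perfect classical strategy. Let $Q$ be Bob's question
set. Take the answer sets $\mathcal A_x$ ($x\in[3]$) and $\mathcal B_q$ ($q\in Q$)
to be pairwise disjoint. For an answer $u$ of Alice, let
$\Win(u,q)\subseteq\mathcal B_q$ be Bob's winning answers.

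In the new scenario, an outcome of Alice consists of a head and a body of six
symbols. Bob normally reports the head and one body symbol for each of her three
settings. His report then has six symbols, so her body is long enough to name it.

\emph{Tests and positions.} A \emph{test} is a pair $r=(j,q)$ with
$j=(j_1,j_2,j_3)\in[6]^3$ and $q\in Q$. A \emph{position} is a copy $y=(r,i)$ of a
test, with $i\in[M]$. The set $Y$ of positions will be Bob's set of settings.

\emph{Plans.} A \emph{plan} is a tuple
\[
h=(x_h,y_h,a_h,N_h),\qquad x_h\in[3],\quad y_h\in Y,\quad a_h\in[6],\quad
N_h\subseteq Y\setminus\{y_h\},\quad|N_h|\le3 .
\]
Its \emph{claim} is $(x_h,y_h,a_h)$. The alphabet $\Omega$ is the disjoint union of
the set of plans and all the sets $\mathcal A_x$ and $\mathcal B_q$.

\emph{Strings.} A \emph{string} for the setting $x$ is an element
$u=(u_0;u_1,\dots,u_6)$ of $\Omega^7$, with \emph{head} $u_0$ and \emph{body}
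$(u_1,\dots,u_6)$, of one of two kinds.
\begin{itemize}
\item A \emph{plan string} has a plan $h$ as its head, and any body. The position
$y_h$ is its \emph{target}, the positions in $N_h$ are \emph{blind}, and all other
positions are \emph{ordinary} for it.
\item A \emph{game string} has all seven entries equal to one element of
$\mathcal A_x$. Every position is ordinary for it.
\end{itemize}

\emph{Boxes.} For a test $r=(j,q)$ put
\[
T^\circ_x(u,r)=
\begin{cases}
\{c\in\Omega^6:(c_{2x-1},c_{2x})=(u_0,u_{j_x})\}&u\text{ a plan string},\\
\{c\in\Omega^6:c_{2x-1}\in\{u_0\}\cup\Win(u_0,q)\}&u\text{ a game string}.
\end{cases}
\]
For a position $y=(r,i)$ put
\[
T_x(u,y)=
\begin{cases}
\{(u_1,\dots,u_6)\}&y\text{ the target of }u,\\
\Omega^6&y\text{ blind for }u,\\
T^\circ_x(u,r)&y\text{ ordinary for }u.
\end{cases}
\]
We say that $u$ \emph{accepts} $c$ at $y$ if $c\in T_x(u,y)$, and \emph{rejects} it
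otherwise. Each box $T_x(u,y)$ is a product of six nonempty subsets of $\Omega$,
called its \emph{sides}.

\begin{definition}\label{def:cert}
A triple of strings $\omega=(u^1,u^2,u^3)$, one for each setting, is
\emph{certified} if both of the following hold.
\begin{enumerate}
\item At least two of its members are plan strings with the same claim $(x,y,a)$.
\item Side $a$ of $T_x(u^x,y)$ is disjoint from side $a$ of $T_{x'}(u^{x'},y)$ for
both $x'\ne x$.
\end{enumerate}
The majority claim is unique. We write $x(\omega)=x$ and $y(\omega)=y$.
\end{definition}

\emph{Outcomes.} Put
$\pi_j(\omega)=(u^1_0,u^1_{j_1},u^2_0,u^2_{j_2},u^3_0,u^3_{j_3})$. For a test
$r=(j,q)$ and each of its copies $y$, Bob's outcome set is
\[
\Sigma_y=\Sigma_r=\{\pi_j(\omega):\omega\text{ certified}\}\ \cup\
\{(b,\dots,b):b\in\mathcal B_q\}.
\]
The two parts are disjoint. Their elements are called \emph{views} (or $j$-views)
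and \emph{game answers}. Alice's outcome set $V_x$ consists of the game strings
for $x$ and the plan strings whose body lies in $\Sigma_{y_h}$. Its elements are
called \emph{labels}. Let $R$ be the set of certified triples of labels. These
definitions are not circular, since Definition~\ref{def:cert} concerns all
strings. Finally, put
\begin{equation}\label{eq:L}
L(p)=\sum_{x\in[3]}\ \sum_{y\in Y}\ \sum_{u\in V_x}\
\sum_{c\in\Sigma_y\setminus T_x(u,y)}p(u,c\,|\,x,y).
\end{equation}

\begin{lemma}[structure of views]\label{lem:views}\leavevmode
\begin{enumerate}
\item[(a)] A view $c\in\Sigma_r$ lies in $T^\circ_x(u,r)$ if and only if
$(c_{2x-1},c_{2x})=(u_0,u_{j_x})$. A game answer $(b,\dots,b)$ lies in it if and
only if $u$ is a game string and $b\in\Win(u_0,q)$.
\item[(b)] A triple $\omega$ is certified if and only if $\pi_j(\omega)$ is a
$j$-view for every $j$.
\item[(c)] At least two of the heads $c_1,c_3,c_5$ of a view are plans. For every
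$j$ and every plan $h$, some $j$-view has all three heads equal to $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) No head lies in $\mathcal B_q$, and a game string is determined by its head.

(b) Once the head of a string is fixed, a given side of a given box depends on at
most one body symbol, at a fixed index. So for each triple of heads there is a $j$
such that $\pi_j$ determines whether a triple with those heads is certified. If
$\pi_j(\omega)=\pi_j(\omega')$ for this $j$ and $\omega'$ is certified, then so is
$\omega$. The converse is the definition of a view.

(c) The first statement is part of Definition~\ref{def:cert}. For the second, take
three strings with head $h$, and let the body at the setting $x_h$ differ from
the other two in coordinate $a_h$.
\end{proof}

\subsection{The local bound}

\begin{proposition}\label{prop:local}
Every deterministic strategy has $L\ge1$. It has $L\ge2$ if Alice's triple of
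labels is not in $R$. Any strategy or level-$\ell$ solution for $H$ with loss $D$
gives one of the same kind with $L=216MD$.
\end{proposition}

\begin{proof}
Let $\omega$ be Alice's triple. If $\omega\in R$, no answer at $y(\omega)$ is
accepted by all three labels.

If $\omega\notin R$, choose $j$ such that $\pi_j(\omega)$ is not a $j$-view. If all
three labels are game strings, choose $q$ on which no answer of Bob wins against
all three. Such a $q$ exists because $H$ has no perfect classical strategy.
Otherwise choose any $q$. By Lemma~\ref{lem:views}(a), no element of $\Sigma_r$,
$r=(j,q)$, lies in all three sets $T^\circ_x(u^x,r)$. Each label has at most four
non-ordinary positions, so $L\ge M-12\ge2$.

For the last statement, let Alice use only game strings, and let Bob answer the
position $((j,q),i)$ as he answers $q$ in $H$.
\end{proof}

\section{The facet property}\label{sec:facet}

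\subsection{Tight strategies}

\begin{lemma}\label{lem:tight}
Let $\omega\in R$. Suppose that two of its labels have the same plan $h$ as head,
and that the target of the third label $u$, if it has one, lies in
$N_h\cup\{y_h\}$. Suppose that $c\in\Sigma_{y_h}$ is accepted at $y_h$ by the labels
at the two settings other than $x_h$. Let Bob answer
\begin{itemize}
\item $c$ at $y_h$;
\item any outcome accepted by $u$ at each position of $N_h$;
\item $\pi_j(\omega)$ at every other position $((j,q),i)$.
\end{itemize}
Such answers exist, and the resulting strategy has $L=1$.
\end{lemma}

\begin{proof}
The label $u$ accepts its body at its target, and accepts $\pi_j(\omega)$ everywhere
else. Both are outcomes of Bob. The other two labels accept everything on $N_h$,
and accept $\pi_j(\omega)$ outside $N_h\cup\{y_h\}$. So the only rejection is by the
label at the setting $x_h$, at the position $y_h$.
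\end{proof}

Call a plan label $v$ a \emph{partner} of $u\in V_x$ if the triple with $u$ at $x$
and $v$ at both other settings satisfies the hypotheses of Lemma~\ref{lem:tight},
with $h=v_0$, $x_h=x$, and $c$ the body of $v$.

\begin{lemma}[partners]\label{lem:partner}\leavevmode
\begin{enumerate}
\item[(a)] If $u\in V_x$ rejects $c\in\Sigma_y$ at $y$, then $u$ has a partner with
target $y$ and body $c$.
\item[(b)] For every $y_0\in Y$, any two labels $u,\tilde u\in V_x$ have a common
partner that is blind at $y_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $a$ such that $c_a$ is not in side $a$ of $T_x(u,y)$. Take the head
$(x,y,a,N)$ and the body $c$. Here $N$ consists of the target of $u$ if that
exists and differs from $y$, and is empty otherwise.

(b) Choose $y\ne y_0$ that is ordinary for both labels. By
Lemma~\ref{lem:views}(c), there is a view $c\in\Sigma_y$ such that $c_{2x-1}$ is a
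plan different from $u_0$ and $\tilde u_0$. Take the head $(x,y,2x-1,N)$ and the
body $c$, where $N$ consists of $y_0$ and the targets of $u$ and $\tilde u$.
\end{proof}

In particular, every label belongs to a triple in $R$ and accepts some outcome at
every position.

\subsection{The tight strategies span a hyperplane}

\begin{theorem}\label{thm:facet}
The inequality $L\ge1$ defines a proper facet of the local polytope.
\end{theorem}

\begin{proof}
Let an affine function vanish on all tight strategies. Its value on a
deterministic strategy can be written as
\[
\Phi(\omega,g)=\sum_{x,y}f_{x,y}(u^x,g_y).
\]

\emph{Step 1: accepted answers.} Fix $y$ and $c,c'\in\Sigma_y$, and put
$\Delta_x(u)=f_{x,y}(u,c)-f_{x,y}(u,c')$. Suppose that $u\in V_x$ accepts both
answers at $y$, and that $v$ is a partner of $u$ that is blind at $y$. In
Lemma~\ref{lem:tight} Bob may then give either answer at $y$, so
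\[
\Delta_x(u)+\sum_{x'\ne x}\Delta_{x'}(v)=0 .
\]
By Lemma~\ref{lem:partner}(b), $\Delta_x$ takes a single value $d_x$ on the labels
that accept both answers. These include all labels that are blind at $y$, so
$d_1+d_2+d_3=0$.

Fix a plan label $v_y$ that is blind at $y$. We have shown that
$\sum_xf_{x,y}(v_y,c)$ does not depend on $c$, and that
$f_{x,y}(u,c)-f_{x,y}(v_y,c)$ is constant on the outcomes $c$ accepted by $u$. Doing
this for every $y$ and collecting the constants, we obtain
\begin{equation}\label{eq:normal}
\Phi(\omega,g)=\sum_x\alpha_x(u^x)+
\sum_{(x,y):\ g_y\notin T_x(u^x,y)}\rho_{x,y}(u^x,g_y)
\end{equation}
for some functions $\alpha_x$ and $\rho_{x,y}$.

\emph{Step 2: labels that accept a common view.} Suppose that $u,\tilde u\in V_x$
both accept a view $c$ at $y$, and that neither is blind at $y$. We show that
$\alpha_x(u)=\alpha_x(\tilde u)$.

Put $a=2x-1$. For both labels, $c_a$ is the only head in side $a$ of the box at $y$.
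Choose a view $c'\in\Sigma_y$ with $c'_a\ne c_a$. Let $x',x''$ be the other two
settings. Let $h=(x',y,a,N)$, where $N$ consists of the targets of $u$ and
$\tilde u$ that differ from $y$. Place the label $(h;c')$ at $x'$, the label $(h;c)$
at $x''$, and either $u$ or $\tilde u$ at $x$. Both triples are certified, and
Lemma~\ref{lem:tight} applies with the answer $c$ at $y$. In both tight strategies,
the only rejection is that of $c$ by $(h;c')$. Subtracting the two instances
of~\eqref{eq:normal} gives $\alpha_x(u)=\alpha_x(\tilde u)$.

\emph{Step 3: each $\alpha_x$ is constant.} Let $u,\tilde u\in V_x$ be arbitrary. A
common partner gives triples $\omega,\tilde\omega\in R$ that contain them and agree
at the other two settings. Choose a position $y=((j,q),i)$ that is ordinary for
both labels. The views $c=\pi_j(\omega)$ and $\tilde c=\pi_j(\tilde\omega)$ agree in
some coordinate $k$. Take any plan $h$ with $y_h=y$, and consider the labels
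$w=(h;c)$ and $\tilde w=(h;\tilde c)$ in $V_x$. Step 2 at $y$ gives
$\alpha_x(u)=\alpha_x(w)$ and $\alpha_x(\tilde u)=\alpha_x(\tilde w)$.

Now choose a position $((j',q),i')$ with $j'_x=k$ that is ordinary for $w$ and
$\tilde w$. The two labels have the same box there. That box contains a view,
because $w$ belongs to a triple in $R$. Step 2 gives
$\alpha_x(w)=\alpha_x(\tilde w)$.

\emph{Conclusion.} Put $\theta=-\alpha_1-\alpha_2-\alpha_3$. By
Lemma~\ref{lem:partner}(a), each possible rejection is the only rejection in some
tight strategy. Hence every coefficient $\rho_{x,y}(u,c)$ in~\eqref{eq:normal}
equals $\theta$, and $\Phi=\theta(L-1)$. Not all strategies are tight, since a
triple of three equal plan labels is not certified. So $L\ge1$ defines a facet.

Every event $(u,c\,|\,x,y)$ occurs in a tight strategy. This follows from
Lemma~\ref{lem:partner}(a) if $u$ rejects $c$, and from part (b) if it accepts $c$.
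Hence the facet is proper.
\end{proof}

\section{The exact quantum bound}\label{sec:quantum}

Fix $t\in\{\tq,\qc\}$, and suppose that $\delta_t(H)\ge\delta$ for some
$\delta\in(0,1]$. All strategies in this section belong to the model $t$.

\subsection{Frames}

Given a state $\psi$ and Alice's measurements $E^x$ with outcomes in $V_x$, a
\emph{frame} is a POVM $Z$ of Bob with outcomes in $R$. Writing $Z^x$ for the $x$-th
label of its outcome, we define its \emph{error} as
\[
e(Z)=\sum_x\Pr[E^x\ne Z^x].
\]
We first build frames from a simpler experiment, with one copy of each test and
no targets or blind positions.

\begin{lemma}[rounding]\label{lem:round}
There is an absolute constant $K$ with the following property. Suppose that Bob
has, for each test $r$, a measurement $B^r$ with outcomes in $\Sigma_r$. Put
\[
D_r=\sum_x\Pr\bigl[B^r\notin T^\circ_x(E^x,r)\bigr],\qquad D=\sum_rD_r .
\]
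Then there is a frame with error at most $KD/\delta$.
\end{lemma}

\begin{proof}
Assume that all measurements are projective, and put $\eps^2=D/\delta$.

\emph{Game answers are rare.} Let $\Gamma^x$ project onto Alice's game strings at
the setting $x$, and let $P_r$ project onto Bob's game answers at $r$. Let
$\tilde\Gamma^x_r$ be $P_r$ plus the projection onto the views whose $x$-th head is
not a plan. By Lemma~\ref{lem:views}(a),
$\|(\Gamma^x-\tilde\Gamma^x_r)\psi\|^2\le D_r$. By Lemma~\ref{lem:views}(c),
$\tilde\Gamma^2_r\tilde\Gamma^1_r=P_r$. So the vector $\phi=\Gamma^1\Gamma^2\psi$
satisfies
\begin{equation}\label{eq:sector}
\|\phi-P_r\psi\|\le2\sqrt{D_r}\qquad\text{for every }r.
\end{equation}

Fix $j$, and play $H$ as follows. Alice measures $E^x$, and Bob on $q$ measures
$B^r$ with $r=(j,q)$. They replace plan strings and views by fixed answers. Let
$\Pi_{x,q}$ be the projection onto losing. If Bob obtains a game answer and they
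lose, his outcome is not in $T^\circ_x$. Thus $\|\Pi_{x,q}P_r\psi\|^2\le D_r$, and
\eqref{eq:sector} gives $\|\Pi_{x,q}\phi\|^2\le9D_r$. Summing over $x$ and $q$ gives
$\delta\|\phi\|^2\le27D$. Using~\eqref{eq:sector} again,
\begin{equation}\label{eq:rare}
\|P_r\psi\|^2\le C\eps^2\qquad\text{for every }r.
\end{equation}

\emph{Alice's measurements almost commute.} Now fix $q$ and write $B^j=B^{(j,q)}$.
For $x\in[3]$ and $k\in[6]$, let $F^{x,k}$ be the coarse-graining of $E^x$ that
reports $(u_0,u_k)$. Let $B^{j,x}$ be the coarse-graining of $B^j$ that reports
$(c_{2x-1},c_{2x})$. Lemma~\ref{lem:views}(a) and~\eqref{eq:rare} give
\[
\Pr[F^{x,j_x}\ne B^{j,x}]\le C\eps^2 .
\]
For families of vectors indexed by outcomes, write $\approx$ if the squared
distances sum to at most $C\eps^2$. We suppress the outcome indices.

If $x\ne x'$, choose $j$ with $j_x=k$ and $j_{x'}=k'$. Since $B^{j,x}$ and
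$B^{j,x'}$ commute, Lemma~\ref{lem:mirror} gives
$F^{x,k}F^{x',k'}\psi\approx F^{x',k'}F^{x,k}\psi$. For $x=x'$ this holds exactly.
Two adjacent factors in a longer product can be exchanged too: move the factors
on their right to Bob by Lemma~\ref{lem:mirror}, exchange, and move those factors
back. Consequently the products of all $18$ PVMs $F^{x,k}$, applied to $\psi$ in
any two orders, are related by $\approx$.

\emph{The frame.} Let Bob measure the $18$ PVMs $B^{(k,k,k),x}$ in a fixed order.
Call the outcome $s=(s_{x,k})$, and let $K_s$ be the corresponding product of
projections. By Lemma~\ref{lem:mirror}, the family $(K_s\psi)_s$ is $\approx$
Alice's product in any order. We use two kinds of order.

First, place the six PVMs of the setting $x$ leftmost. The vector indexed by $s$
then lies in the range of the outcomes $u$ of $E^x$ that satisfy
$s_{x,k}=(u_0,u_k)$ for all $k$. So if Alice measures $E^x$ and Bob obtains $s$,
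these six equations hold except with probability $C\eps^2$.

Second, for given $j$, place the three PVMs $F^{x,j_x}$ rightmost. Their product
applied to $\psi$ is $\approx B^j\psi$, and the later factors do not change the
distribution of these three outcomes. By~\eqref{eq:rare},
$(s_{1,j_1},s_{2,j_2},s_{3,j_3})$ is a $j$-view except with probability $C\eps^2$.

Take a union bound over the three settings and the $216$ values of $j$. By
Lemma~\ref{lem:views}(b), $s$ describes a triple in $R$ except with probability
$C\eps^2$. Bob outputs that triple if it exists, and a fixed element of $R$
otherwise. This frame has error at most $C\eps^2$.
\end{proof}

\subsection{Contraction of the error}

Applied directly to one copy of each test, Lemma~\ref{lem:round} would give only
$L\ge1-O(1/(\delta M))$, because the non-ordinary positions contribute to $D$ even
for tight classical strategies. We remove their contribution by using one frame
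to build a better one.

\begin{theorem}\label{thm:quantum}
If $M>1404\,K/\delta$, then every strategy in the model $t$ has $L\ge1$.
\end{theorem}

\begin{proof}
Fix a strategy $(\psi,E^x,B^y)$. Let $e_*$ be the infimum of $e(Z)$ over all frames
in Bob's algebra. By Section~\ref{sec:dilate}, ancillas do not change $e_*$. Let
$Z$ be any frame, made projective. Set $Z_\omega=0$ for $\omega\notin R$.

\emph{Alice's copies of the frame.} Let $W^x$ be the measurement in which Alice
performs $E^x$ first and then her other two measurements, obtaining a triple of
labels. Apply Lemma~\ref{lem:mirror} with the three marginals of $Z$. Their product
is $Z_\omega$, so
\[
\Pr[W^x\ne Z]\le\Bigl(\sum_{x'}\sqrt{2\Pr[E^{x'}\ne Z^{x'}]}\Bigr)^2\le6\,e(Z).
\]
Hence
\begin{equation}\label{eq:mu}
\mu:=\sum_x\Pr[W^x\ne Z]\le18\,e(Z).
\end{equation}
Make each $W^x$ projective, and replace $E^x$ by the $x$-th marginal of $W^x$. No
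joint probability with Bob changes. Let $\Pi_{x,y,\omega}$ be Bob's projection onto
the outcomes at $y$ that $u^x$ rejects, where $\omega=(u^1,u^2,u^3)$. Then
\begin{equation}\label{eq:split}
L=\sum_{x,y,\omega}\|\Pi_{x,y,\omega}W^x_\omega\psi\|^2 .
\end{equation}
Let $S_y$ be the set of triples containing a label for which $y$ is not ordinary.
Each triple lies in at most $12$ of these sets. Let $\Lambda_{x,y}$ be the sum of
the terms of~\eqref{eq:split} with given $x,y$ and with $\omega\notin S_y$. Put
$\Lambda=\sum_{x,y}\Lambda_{x,y}$.

\emph{The error bounds the violation.} Fix $\omega\in R$, and put $x_0=x(\omega)$ and
$y=y(\omega)$. Note that $\omega\in S_y$. Write $\xi_x=W^x_\omega\psi$ and
$P=\Pi_{x_0,y,\omega}$. By Definition~\ref{def:cert}, $\Pi_{x,y,\omega}\ge1-P$ for
both $x\ne x_0$. For each of them,
\[
\|(1-P)\xi_x\|^2\ge\tfrac12\|(1-P)\xi_{x_0}\|^2-\|\xi_x-\xi_{x_0}\|^2 .
\]
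Adding the two inequalities to $\|P\xi_{x_0}\|^2$ gives
\begin{equation}\label{eq:majority}
\sum_x\|\Pi_{x,y,\omega}\xi_x\|^2\ge\|\xi_{x_0}\|^2-\sum_{x\ne x_0}\|\xi_x-\xi_{x_0}\|^2 .
\end{equation}
Now sum over $\omega\in R$. The first terms on the right total at least
$\sum_\omega\Pr[W^{x(\omega)}=Z=\omega]\ge1-\mu$. By~\eqref{eq:dist}, the subtracted
terms total at most $4\sum_{x,\omega}\|(W^x_\omega-Z_\omega)\psi\|^2=8\mu$. None of
the terms on the left occurs in $\Lambda$. Therefore
\begin{equation}\label{eq:lower}
L\ge1+\Lambda-9\mu .
\end{equation}

\emph{A better frame.} Write $Z(S_y)$ and $W^x(S_y)$ for the projections onto
outcomes in $S_y$. For $y=(r,i)$ with $r=(j,q)$, define a measurement $\hat B^y$ of
Bob as follows. He first measures only the projection $Z(S_y)$.
\begin{itemize}
\item If the result is $0$, he performs $B^y$.
\item If it is $1$, he completes the measurement $Z$ and answers $\pi_j(Z)$.
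\end{itemize}
Let $\Pi^\circ$ project onto the event that the outcome of $B^y$ is not in
$T^\circ_x(E^x,r)$. In the second branch, Bob's answer lies in $T^\circ_x(E^x,r)$
whenever $W^x=Z$. So
\[
\Pr\bigl[\hat B^y\notin T^\circ_x(E^x,r)\bigr]
\le\|\Pi^\circ(1-Z(S_y))\psi\|^2+\Pr[Z\in S_y,\ W^x\ne Z].
\]
Outside $S_y$ the sets $T_x$ and $T^\circ_x$ agree, so
$\|\Pi^\circ(1-W^x(S_y))\psi\|^2=\Lambda_{x,y}$. The right side is thus at most
\[
2\Lambda_{x,y}+2\Pr[\text{exactly one of }W^x,Z\text{ lies in }S_y]
+\Pr[Z\in S_y,\ W^x\ne Z].
\]
Both events require $W^x\ne Z$. For given outcomes, the first holds for at most
$24$ positions $y$ and the second for at most $12$. The sum over all $x$ and $y$ is
therefore at most $2\Lambda+60\mu$. For some $i\in[M]$, the measurements
$\hat B^{(r,i)}$ then satisfy Lemma~\ref{lem:round} with $D\le(2\Lambda+60\mu)/M$.
Hence
\begin{equation}\label{eq:contract}
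e_*\le\frac{K}{\delta M}\,(2\Lambda+60\mu).
\end{equation}

\emph{Conclusion.} Suppose that $L<1$. Then \eqref{eq:lower} gives
$\Lambda\le9\mu$. By~\eqref{eq:mu} and~\eqref{eq:contract},
\[
e_*\le\frac{1404\,K}{\delta M}\,e(Z)\qquad\text{for every frame }Z.
\]
The factor is less than $1$, so $e_*=0$. But \eqref{eq:mu} and~\eqref{eq:lower} also
give $L\ge1-162\,e(Z)$ for every frame. Hence $L\ge1$, a contradiction.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (A) was proved in Section~\ref{sec:two}. For (B), form the game $H$ of
Lemma~\ref{lem:three}. Put $\delta=\gamma/(C4^nm)$, where $C\ge1$ is the constant of
that lemma. Choose an integer $M\ge14$ with $M>1404K/\delta$, and output the
functional~\eqref{eq:L}. The constants $C$ and $K$ may be taken to be fixed
integers, so this is an algorithm.

By Theorem~\ref{thm:facet}, $L\ge1$ defines a proper facet, whatever the values of
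$G$ are. If $\val_t(G)=1$, then $\delta_t(H)=0$, and Proposition~\ref{prop:local}
gives $\inf_tL=0$. The statement for level $\ell$ follows in the same way. If
$\val_t(G)\le1-\gamma$, then $\delta_t(H)\ge\delta$, and Theorem~\ref{thm:quantum}
gives $L\ge1$ in the model $t$. The tight classical strategies attain this bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Apply part (B) with $\gamma=\frac12$ to the games of (E1). The resulting facet
has a tensor-product violation if and only if the machine halts. For each fixed
dimension, the existence of a violation is decidable by Tarski's procedure. So
the problem lies in RE, and a computable bound on the dimension would make it
decidable.

(ii) Apply part (B) with $\gamma=\frac12$ to the separating game of (E1). The
infimum $0$ is attained, because the set of commuting-operator behaviours is
compact.

(iii) For fixed $\ell$, it is decidable whether a game has value $1$ at level
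$\ell$. Every game with $\val_\qc=1$ has this property. By (E2) the converse must
fail, so some game has value $1$ at level $\ell$ and $\val_\qc\le1-\gamma$ for a
rational $\gamma>0$. Apply part (B) to this game.
\end{proof}

\section{The mechanism: two against one}\label{sec:mechanism}

On a proper facet, every event occurs in some tight strategy. So each preference
that an outcome of Alice expresses about Bob's answer must sometimes be overruled.
With two settings, the strongest preference can be opposed only by an equally
strong one. Lemma~\ref{lem:tie} makes this precise. A tie costs Bob nothing to
resolve coherently, and a small rotation of Alice's measurement then pays off at
first order.

With three settings, two outcomes can overrule the third.
Inequality~\eqref{eq:majority} shows the consequence: the possible gain is only
quadratic in the differences between the three vectors $\xi_x$. Repeating the tests
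makes those differences cost more than they gain.

The resulting gap between tangent cones is as large as it can be. Interiors below
are taken in the no-signalling affine space, which is the affine hull of the local
polytope.

\begin{proposition}\label{prop:cone}
Let $p$ lie in the relative interior of the facet of Corollary~\ref{cor:main}(ii).
Then $p$ is on the boundary of the tensor-product set, whose tangent cone at $p$ is
a half-space. But $p$ is an interior point of the commuting-operator set, and hence
of every NPA level $\ell\ge2$.
\end{proposition}

\begin{proof}
Near $p$ the local polytope coincides with the half-space $L\ge1$, and the
tensor-product set lies between the two. Let $p'$ be a commuting-operator behaviour
with $L(p')=0$. For small $\tau>0$, the point $p-\tau(p'-p)$ is interior to the
local polytope. The point $p$ lies strictly between this point and $p'$, so it is
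interior to every convex set that contains the polytope and $p'$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What remains open}

\emph{Small scenarios.} The scenario in Theorem~\ref{thm:main}(B) has size
polynomial in $1/\gamma$ and in the size of the table of $G$. The exponents and
constants are very large, and we have not optimized them. Our results do not decide
whether every proper facet is violated when \emph{both} parties have three settings.

\emph{One facet for all levels in the commuting model.} The facet of
Corollary~\ref{cor:main}(ii) defeats all levels because commuting operators violate
it. The facet of Corollary~\ref{cor:main}(iii) depends on the level. Fanizza et
al.~\cite{Fan} gave a game whose commuting-operator value is attained at no finite
level. We do not know whether this can happen for a facet with no
commuting-operator violation. Our construction needs a positive gap $\gamma$, so it
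does not settle this case.

\subsection{Placement}

In~\cite{Pak,Cha} the overshoot of a fixed level tends to zero at the critical
tilt. Part (A) shows that in their scenario, as in any scenario with a two-setting
party, no level can report a false violation of a proper facet. One more setting
allows a false violation of the largest possible size, at a classical face of the
largest possible dimension. By Proposition~\ref{prop:cone}, the tensor-product and
commuting-operator models can then differ arbitrarily close to every point in the
relative interior of a facet of the local polytope.

\end{document}
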